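\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{tikz}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Short Proofs for Strongly Stable Matchings with Closures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study one-to-one matchings between doctors and hospitals whose
preferences may have ties. Some hospitals are designated to close when
they are unmatched, and a closed hospital cannot block. Kamiyama proved
that deciding whether a strongly stable matching exists in this model is
NP-complete, even if every preference list has length at most three and
every doctor ranks the designated hospitals above the others. We give a
simpler proof, whose only gadgets are a three-vertex path and a six-cycle.
It also shows that the problem stays NP-complete when there is no other
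strict preference between acceptable partners. We then give short proofs
that Kamiyama's two tractable cases are solvable in polynomial time:
the case where every doctor ranks the designated hospitals below the
others, and the case where every doctor accepts at most two hospitals.
\end{abstract}

\section{Introduction}

This paper is about matching doctors to hospitals, one to one, when each
agent ranks its acceptable partners. If the rankings are strict, a stable
matching always exists~\cite{GaleS62}. If they have ties, stability splits
into weak stability, super-stability, and strong stability~\cite{Irving94}.
We work with the last notion. Under it, a pair blocks a matching if both
members like each other at least as much as their current partners and
one of them gains strictly.

Kamiyama~\cite{Kamiyama24} introduced the strongly stable matching problem
with closures. Its input includes a set $S$ of hospitals that close when
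they receive no doctor, and a closed hospital takes part in no blocking
pair. He proved that the existence problem is NP-complete, even when all
degrees are at most three and every doctor prefers the hospitals in $S$
to the other hospitals~\cite[Theorem~1]{Kamiyama24}.

Our main contribution is a simpler proof of this theorem, with both
restrictions retained (see Theorem~\ref{theorem:hardness}). The original
proof, which is the only earlier one known to us, reduces from a
bounded-occurrence version of {\sc sat}. It uses a five-vertex variable
gadget, an eleven-vertex clause gadget with three matching patterns, and
individually designed preference lists with up to three levels. We reduce
from exact cover, replacing each element by a three-vertex path and each
triple by a six-cycle. No list has to be designed: doctors prefer
hospitals in $S$ to hospitals outside $S$, and all other comparisons
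between acceptable partners are ties. Stability then amounts to two
conditions on which vertices are matched, and the exact cover can be read
off from them. The whole proof is in Section~\ref{section:hardness}.

The remaining sections are independent of the reduction. They give short
proofs of polynomial-time solvability in the two special cases of
\cite{Kamiyama24}: every doctor ranks $S$ below the other hospitals
(see Theorem~\ref{theorem:separate}), or every doctor has degree at most
two (see Theorem~\ref{theorem:degree}). In \cite{Kamiyama24}, these results
are phrased in terms of a particular edge-deletion procedure and an
auxiliary directed graph. We replace the former by a single loop and do
not need the latter.

\paragraph{Related work.}

The plan of our reduction, an all-or-nothing gadget combined with an
exactly-one gadget, is standard. The closest example that we know is due
to Cseh and Heeger~\cite{CsehH20}. They used it to prove hardness of strong
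stability with free edges, that is, edges that never block, in graphs of
maximum degree four. Their clause gadget is also a three-vertex path, with
different preferences and attachments. Our path, together with the way it
is attached, occurs inside the clause gadget of \cite{Kamiyama24}.

For $S=\emptyset$, polynomial-time algorithms were given by
Irving~\cite{Irving94} and Manlove~\cite{Manlove99}. Our loop follows their
idea of moving a deficient set of doctors down their lists, as does
\cite[Lemma~4]{Kamiyama24}. Garg~\cite{Garg22} described this process by a
vector of ranks. Minimal deficient sets were used by Demange, Gale, and
Sotomayor~\cite{DemangeGS86} for auctions, and by Gan, Suksompong, and
Voudouris~\cite{GanSV19} for envy-free matchings. The relaxation of
stability in which vacant positions cannot block was studied for strict
preferences by Wu and Roth~\cite{WuR18}.

The notion of a critical hospital, the counting in
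Section~\ref{section:separated}, and the shifting of doctors along paths
in Section~\ref{section:degree} are streamlined forms of ideas in
\cite{Kamiyama24}. No result of that paper is used in our proofs.

\section{Problem Formulation}
\label{section:formulation}

An instance consists of a finite simple bipartite graph $G=(D,H;E)$, a set
$S\subseteq H$, and a preference for each vertex. The members of $D$ are
\emph{doctors}, those of $H$ are \emph{hospitals}, and $E(v)$ denotes the
set of edges at a vertex $v$. The preference of $v$ is a complete and
transitive relation $\succsim_v$ on $E(v)\cup\{\emptyset\}$ in which
$\emptyset$ is strictly worse than every edge. We write $\succ_v$ for
strict preference and $\sim_v$ for indifference.

For a matching $\mu\subseteq E$, let $\mu(v)$ be its edge at $v$, or
$\emptyset$ if it has none. In the first case, $\mu$ \emph{covers} $v$.
An edge $e=(d,h)$ \emph{blocks} $\mu$ if both of the following hold.
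\begin{description}
\item[(B1)] $e\succsim_d\mu(d)$ and $e\succsim_h\mu(h)$, and at least one
of these two preferences is strict.
\item[(B2)] $h\notin S$, or $\mu$ covers $h$.
\end{description}
Since (B1) forces $e\notin\mu$, this agrees with the definition in
\cite{Kamiyama24}. A matching without blocking edges is \emph{stable}.
The \emph{strongly stable matching problem with closures} asks us to find
a stable matching or to report that there is none. Its \emph{decision
version} asks only whether one exists.

\section{Hardness}
\label{section:hardness}

This section proves the main theorem. Conditions (H1) and (H2) are those
of \cite[Theorem~1]{Kamiyama24}, and (H3) is an additional restriction.

\begin{theorem}\label{theorem:hardness}
Deciding whether a stable matching exists is {\rm NP}-complete, even for
instances with all of the following properties.
\begin{description}
\item[(H1)] Each doctor strictly prefers its neighbors in $S$ to its
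neighbors in $H\setminus S$.
\item[(H2)] Each vertex has degree at most three.
\item[(H3)] Apart from {\rm (H1)}, no vertex strictly prefers one of its
edges to another.
\end{description}
\end{theorem}
\begin{proof}
Stability can be checked edge by edge, so the problem is in NP. We reduce
from {\sc exact cover by 3-sets}. Its input is a finite set $U$ and a
family $\mathcal{T}$ of three-element subsets of $U$. The question is
whether there is an \emph{exact cover}, that is, a subfamily in which each
element of $U$ occurs exactly once. This problem is NP-complete even when
each element lies in at most three members of
$\mathcal{T}$~\cite[Problem~SP2]{GareyJ79} (see also \cite{Gonzalez85}).

Given such an instance, we build $G$ as follows (see
Figure~\ref{fig:gadget}).
\begin{itemize}
\item For each $u\in U$, take a doctor $a_u$ adjacent to two hospitals
$h_u,h'_u\notin S$.
\item For each $T\in\mathcal{T}$, take a six-cycle $C_T$ that alternates
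between three doctors $d_{T,u}$ ($u\in T$) and three new hospitals in $S$.
\item Join each $d_{T,u}$ to one of $h_u,h'_u$, so that no hospital
receives more than two of these edges.
\end{itemize}
This takes polynomial time, and (H2) holds. The preferences are the ones
determined by (H1) and (H3). Given a matching, we call a doctor
\emph{outside} if it is matched to a hospital in $H\setminus S$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[
  doc/.style={circle,draw,fill=black,inner sep=2pt},
  hos/.style={rectangle,draw,inner sep=3.2pt},
  clo/.style={rectangle,draw,fill=gray!50,inner sep=3.2pt}]
\node[doc,label=above right:{$d_{T,u}$}] (x) at (0:1) {};
\node[doc,label=left:{$d_{T,v}$}] (y) at (120:1) {};
\node[doc,label=left:{$d_{T,w}$}] (z) at (240:1) {};
\node[clo] (p) at (60:1) {};
\node[clo] (q) at (180:1) {};
\node[clo] (r) at (300:1) {};
\node at (0,0) {$C_T$};
\node[hos,label=above:{$h_u$}] (h) at (3.2,0) {};
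\node[doc,label=above:{$a_u$}] (a) at (4.4,0) {};
\node[hos,label=above:{$h'_u$}] (g) at (5.6,0) {};
\draw[thick] (x)--(p)--(y)--(q)--(z)--(r)--(x);
\draw[thick] (h)--(a)--(g);
\draw (x)--(h);
\draw[dashed] (y)--(120:1.7);
\draw[dashed] (z)--(240:1.7);
\draw[dashed] (h)--(3.2,-0.9);
\draw[dashed] (g)--(5.6,-0.9);
\end{tikzpicture}
\caption{The cycle of $T=\{u,v,w\}$ and the path of $u$. Dots are doctors,
squares are hospitals, and shaded squares belong to $S$. Dashed edges lead
to other gadgets.}
\label{fig:gadget}
\end{figure}

\begin{lemma}\label{lemma:stable}
A matching $\mu$ in this instance is stable if and only if
\begin{description}
\item[(S1)] all doctors and all hospitals in $H\setminus S$ are covered,
and
\item[(S2)] no outside doctor has a covered neighbor in $S$.
\end{description}
\end{lemma}
\begin{proof}
Hospitals are indifferent among their edges. Hence $e=(d,h)$ blocks $\mu$
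exactly when
(a)~$h$ is covered and $e\succ_d\mu(d)$, or
(b)~$h$ is uncovered, $h\notin S$, and $e\succsim_d\mu(d)$.

Let $\mu$ be stable. Every doctor has a neighbor in $H\setminus S$, and an
uncovered doctor would block with this neighbor by (a) or (b). An
uncovered $h_u$ or $h'_u$ would block with $a_u$ by (b). This gives (S1).
A violation of (S2) would give a blocking edge by (a).

Conversely, let (S1) and (S2) hold. Then (S1) excludes (b). Since $d$ is
covered, $e\succ_d\mu(d)$ means that $d$ is outside and $h\in S$. Thus (S2)
excludes (a).
\end{proof}

Suppose that there is a stable matching. If one doctor of $C_T$ is
outside, then its two neighbors on $C_T$ are uncovered by (S2). The other
two doctors are covered, and only one hospital of $C_T$ is left for them,
so one of them is outside too. Now (S2) shows that all three hospitals of
$C_T$ are uncovered, so the third doctor is outside as well. Hence the
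doctors of $C_T$ are either all outside or all matched within $C_T$.
For each $u\in U$, (S1) shows that $a_u$ takes one of $h_u,h'_u$ and that
some doctor $d_{T,u}$ takes the other. Thus $d_{T,u}$ is outside for
exactly one triple $T\ni u$. The triples whose doctors are outside
therefore form an exact cover.

Suppose, conversely, that there is an exact cover. For each $T$ in the
cover, match every $d_{T,u}$ to its neighbor in $\{h_u,h'_u\}$, leaving the
hospitals of $C_T$ uncovered. For each other $T$, take a perfect matching
of $C_T$. For each $u\in U$, exactly one of $h_u,h'_u$ is still free, and
we match $a_u$ to it. The result satisfies (S1) and (S2), so it is stable.
\end{proof}

\section{Useful Lemmas}
\label{section:lemmas}

We return to arbitrary instances and prepare for the two tractable cases.
Call a matching \emph{fair} if no edge at a covered hospital blocks it.
Fairness does not depend on $S$, and every stable matching is fair. The
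next lemma is proved in Section~\ref{section:optimal}.

\begin{lemma}\label{lemma:optimal}
In polynomial time, one can find a fair matching $\mu$ such that
$\mu(d)\succsim_d\sigma(d)$ for every fair matching $\sigma$ and every
doctor $d$.
\end{lemma}

Fix this matching $\mu$ until the end of Section~\ref{section:degree}, and
put
\[
W:=\{h\in H\setminus S \mid
\text{$e\succsim_d\mu(d)$ for some edge $e=(d,h)$}\}.
\]
A hospital is \emph{critical} if it lies in $W$ and is not covered by
$\mu$.

\begin{lemma}\label{lemma:critical}
{\rm (i)} A hospital is incident to an edge blocking $\mu$ if and only if
it is critical.
{\rm (ii)} Every stable matching covers $W$.
\end{lemma}
\begin{proof}
As $\mu$ is fair, only edges at uncovered hospitals can block it. Such an
edge $e=(d,h)$ does so exactly when $h\notin S$ and $e\succsim_d\mu(d)$.
This proves (i). For (ii), let $\sigma$ be stable and let $e=(d,h)$ witness
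that $h\in W$. Then $e\succsim_d\mu(d)\succsim_d\sigma(d)$, so $e$ would
block $\sigma$ if $\sigma$ left $h$ uncovered.
\end{proof}

\section{Separated Preferences}
\label{section:separated}

The first tractable case reverses condition (H1).
\begin{description}
\item[($\star$)] Each doctor strictly prefers its neighbors in
$H\setminus S$ to its neighbors in $S$.
\end{description}

\begin{theorem}\label{theorem:separate}
Assume {\rm ($\star$)}. If there is a stable matching, then $\mu$ is
stable. Hence, under {\rm ($\star$)}, computing and testing $\mu$ solves
the problem in polynomial time.
\end{theorem}
\begin{proof}
Let $\sigma$ be stable. By Lemma~\ref{lemma:critical}(ii), it matches
$|W|$ doctors into $W$. Let $d$ be one of them. Since
$\mu(d)\succsim_d\sigma(d)$, condition ($\star$) shows that $\mu$ matches
$d$ to a hospital in $H\setminus S$. The edge $\mu(d)$ itself witnesses
that this hospital lies in $W$. So $\mu$ also matches $|W|$ doctors into
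$W$. Thus no hospital is critical, and $\mu$ is stable by
Lemma~\ref{lemma:critical}(i).
\end{proof}

\subsection{Strongly stable matchings and envy-free matchings}

As observed in \cite{Kamiyama24}, this case contains two earlier problems.
Taking $S=\emptyset$ gives ordinary strong
stability~\cite{Irving94,Manlove99}. Now take $S=H$ and make each hospital
indifferent among its edges. A matching that covers $D$ is then stable
exactly when no doctor strictly prefers the hospital of another doctor,
that is, when it is envy-free~\cite{GanSV19}. Stability and fairness
coincide here, so by Lemma~\ref{lemma:optimal} such a matching exists if
and only if $\mu$ covers $D$.

\section{Bounded-Degree Instances}
\label{section:degree}

Throughout this section, every doctor has degree at most two. An
\emph{alternating path} is a simple path
$P=(h_0,d_1,h_1,\dots,d_k,h_k)$ in $G$ such that $k\ge1$, $h_0$ is critical,
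and $(d_i,h_i)\in\mu$ for $i=1,\dots,k$. We identify $P$ with its edge set.
The symmetric difference $\mu\triangle P$ is the matching obtained from
$\mu$ by moving each $d_i$ from $h_i$ to $h_{i-1}$. We call $P$ a
\emph{repair of $h_0$} if no edge of $G$ at a hospital of $P$ blocks
$\mu\triangle P$.

\begin{lemma}\label{lemma:paths}
Alternating paths with different first vertices are vertex-disjoint.
There are at most $|H|$ alternating paths, and they can be listed in
polynomial time.
\end{lemma}
\begin{proof}
Walking backward along an alternating path involves no choice. From a
covered hospital we go to its partner in $\mu$. From a doctor we follow its
only edge not in $\mu$. At an uncovered hospital we stop. So any vertex of
the path determines everything before it, which gives the first claim.
All alternating paths are found by trying this walk from each hospital for
at most $|D|+|H|$ steps.
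\end{proof}

\begin{theorem}\label{theorem:degree}
Assume that every doctor has degree at most two. A stable matching exists
if and only if every critical hospital has a repair. In polynomial time,
one can test this condition and, if it holds, find a stable matching.
\end{theorem}
\begin{proof}
Let $\sigma$ be stable and let $h_0$ be critical. By
Lemma~\ref{lemma:critical}(ii), $\sigma$ covers $h_0$, whereas $\mu$ does
not. So the component $P$ of $\mu\triangle\sigma$ containing $h_0$ is a path
that starts at $h_0$ with an edge of $\sigma$. Every doctor covered by
$\sigma$ is covered by $\mu$, so $P$ ends at a hospital and is an
alternating path. Put $\tau:=\mu\triangle P$. We have $\tau(h)=\sigma(h)$
for every hospital $h$ of $P$. We also have $\tau(d)\succsim_d\sigma(d)$ for
every $d\in D$, because $\tau(d)$ is $\mu(d)$ or $\sigma(d)$. Hence an edge
at a hospital of $P$ that blocked $\tau$ would also block $\sigma$. Thus
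$P$ is a repair.

Conversely, choose one repair for each critical hospital. These paths are
disjoint by Lemma~\ref{lemma:paths}, so switching $\mu$ along all of them
gives a matching $\sigma$. Consider an edge $e=(d,h)$. If $d$ lies on a
chosen path, then both edges of $d$ belong to that path, and so $h$ lies on
it too. There are therefore two cases.
\begin{itemize}
\item If $h$ lies on a chosen path $P$, then $\sigma$ agrees with
$\mu\triangle P$ at $d$ and $h$. As $P$ is a repair, $e$ does not block
$\sigma$.
\item Otherwise, $\sigma$ agrees with $\mu$ at $d$ and $h$, and $h$ is not
critical. By Lemma~\ref{lemma:critical}(i), $e$ does not block $\sigma$.
\end{itemize}
So $\sigma$ is stable. Finally, Lemma~\ref{lemma:paths} lets us find all
repairs in polynomial time by testing every alternating path.
\end{proof}

\section{Proof of Lemma~\ref{lemma:optimal}}
\label{section:optimal}

We maintain a \emph{target} $t(d)\in E(d)\cup\{\emptyset\}$ for each doctor
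$d$, and write $D_t:=\{d\in D\mid t(d)\ne\emptyset\}$. An edge $e=(d',h)$
\emph{rules out} an edge $f$ at the same hospital $h$ if
\[
e\succsim_{d'}t(d')\quad\text{and}\quad e\succsim_h f,
\quad\text{at least one of them strictly.}
\]
An edge $f=(d,h)$ is \emph{admissible} if $f\sim_d t(d)$ and no edge of $G$
rules it out. A hospital is indifferent among its admissible edges, since
a better one would rule out a worse one. A set of doctors is
\emph{coverable} if some matching of admissible edges covers it. These
notions always refer to the current targets in
Algorithm~\ref{alg:optimal}.

\begin{algorithm}[h]
For each $d\in D$, let $t(d)$ be a best element of
$E(d)\cup\{\emptyset\}$.\\
\While{$D_t$ is not coverable}
{
  Choose an inclusion-wise minimal set $X\subseteq D_t$ that is not
  coverable.\\
  For each $d\in X$, replace $t(d)$ by a best element among those strictly
  worse than $t(d)$.
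}
Return a matching $\mu$ of admissible edges that covers $D_t$.
\caption{Finding a doctor-optimal fair matching}
\label{alg:optimal}
\end{algorithm}

Coverability is tested by one bipartite matching
computation~\cite{HopcroftK73}. Subsets of coverable sets are coverable, so
$X$ can be found by scanning $D_t$ once and discarding each doctor whose
removal leaves a set that is not coverable. Each iteration lowers some
target, so there are at most $|E|$ iterations. The running time is
therefore polynomial.

\begin{lemma}\label{lemma:invariant}
Let $\sigma$ be a fair matching. Throughout Algorithm~\ref{alg:optimal}, we
have $t(d)\succsim_d\sigma(d)$ for every doctor $d$.
\end{lemma}
\begin{proof}
This holds initially. Assume that it holds when $X$ is chosen, and put
\[
Y:=\{d\in X\mid\sigma(d)\sim_d t(d)\},\qquad
\sigma_Y:=\{\sigma(d)\mid d\in Y\}.
\]
It suffices to show that $Y=\emptyset$, for then all targets in $X$ can be
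lowered by one level.

Since $Y\subseteq D_t$, the members of $\sigma_Y$ are edges. They are
admissible: an edge $(d',h)$ ruling out one of them would block $\sigma$ at
the covered hospital $h$, because $t(d')\succsim_{d'}\sigma(d')$.

Suppose that $Y\neq\emptyset$. By the minimality of $X$, there is a matching
$\nu$ of admissible edges whose set of doctors is exactly $X\setminus Y$.
As $X$ is not coverable, $\nu\cup\sigma_Y$ is not a matching. So some
$e=(d,h)\in\nu$ has $\sigma(h)\in\sigma_Y$. Both $e$ and $\sigma(h)$ are
admissible, which gives $e\sim_h\sigma(h)$. Since $d\in X\setminus Y$, we
also have $e\sim_d t(d)\succ_d\sigma(d)$. Thus $e$ blocks $\sigma$ at a
covered hospital, contrary to fairness.
\end{proof}

The returned matching satisfies $\mu(d)\sim_d t(d)$ for every doctor $d$.
This includes the doctors not in $D_t$, since they have no admissible edge.
An edge blocking $\mu$ at a covered hospital $h$ would therefore rule out
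the admissible edge $\mu(h)$. Hence $\mu$ is fair, and
Lemma~\ref{lemma:invariant} gives $\mu(d)\succsim_d\sigma(d)$ for every fair
matching $\sigma$ and every doctor $d$. Lemma~\ref{lemma:optimal} follows.

\begin{thebibliography}{99}

\bibitem{CsehH20}
\'A.~Cseh and K.~Heeger.
The stable marriage problem with ties and restricted edges.
\emph{Discrete Optimization}, 36:100571, 2020. arXiv:1907.10458.

\bibitem{DemangeGS86}
G.~Demange, D.~Gale, and M.~Sotomayor.
Multi-item auctions.
\emph{Journal of Political Economy}, 94(4):863--872, 1986.

\bibitem{GaleS62}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem{GanSV19}
J.~Gan, W.~Suksompong, and A.~A. Voudouris.
Envy-freeness in house allocation problems.
\emph{Mathematical Social Sciences}, 101:104--106, 2019. arXiv:1905.00468.

\bibitem{GareyJ79}
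M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of
NP-Completeness}. W.~H. Freeman, 1979.

\bibitem{Garg22}
V.~K. Garg.
Lattice linear predicate algorithms for the constrained stable marriage
problem with ties. arXiv:2208.01370, 2022.

\bibitem{Gonzalez85}
T.~F. Gonzalez.
Clustering to minimize the maximum intercluster distance.
\emph{Theoretical Computer Science}, 38:293--306, 1985.

\bibitem{HopcroftK73}
J.~E. Hopcroft and R.~M. Karp.
An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs.
\emph{SIAM Journal on Computing}, 2(4):225--231, 1973.

\bibitem{Irving94}
R.~W. Irving.
Stable marriage and indifference.
\emph{Discrete Applied Mathematics}, 48(3):261--272, 1994.

\bibitem{Kamiyama24}
N.~Kamiyama.
The strongly stable matching problem with closures.
arXiv:2401.02666, 2024.

\bibitem{Manlove99}
D.~F. Manlove.
Stable marriage with ties and unacceptable partners.
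Technical Report TR-1999-29, Department of Computing Science, University of
Glasgow, 1999.

\bibitem{WuR18}
Q.~Wu and A.~E. Roth.
The lattice of envy-free matchings.
\emph{Games and Economic Behavior}, 109:201--211, 2018.

\end{thebibliography}

\end{document}
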